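# The Optimal Tensor Rank for Parsing with Balanced Latent-Variable PCFGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Parsing with a latent-variable PCFG becomes linear in the number of latent states when each rule tensor is replaced by a sum of $r$ rank-one terms. We determine how much must be lost in this replacement for *balanced* grammars, in which the entries of each parameter array lie within a constant factor of one another. For such grammars with $R$ binary rules and finite mean sentence length, the best decomposition increases the cross-entropy per word by $O(\min\{R,\sqrt r\}/r^2)$, regardless of the number of states. We prove a matching worst-case lower bound, provided the balance factor, $R$ and the mean length exceed small constants. It holds even if the approximation may add states and change every other parameter. Least-squares decomposition, as used by Cohen and Collins, can lose $\Omega(1/r)$ per word, and is therefore polynomially worse than the optimum.

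## 1 Introduction

Latent-variable PCFGs (L-PCFGs; [12, 13]) attach one of $m$ hidden states to each non-terminal. A binary rule then becomes an $m\times m\times m$ tensor, and each use of it in the inside-outside algorithm costs $O(m^3)$. Cohen and Collins [4] reduced this cost to $O(mr)$ with a least-squares CP decomposition of rank $r$. In their experiments, very small ranks cost almost no accuracy.

Their error bound does not say how large $r$ must be. It takes the Frobenius error $\gamma$ of the decomposition as given, and covers trees of depth $O(\log(1/\gamma))$. Later guarantees are also conditional on a small residual, either of the rule tensor [5] or of a truncated Hankel matrix [14]. Other work trains low-rank models directly [3, 17] or samples latent states [9]. We know of no earlier matching bounds on the rank that are independent of $m$.

In this paper we prove such bounds for grammars in which the entries of each parameter array differ by at most a fixed factor $\kappa$. Let $R$ be the number of binary rules, let $L$ be the mean sentence length, and put

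$$\varphi(r,R)=\frac{\min\{R,\sqrt r\}}{r^2}.$$

- Every such grammar has a rank-$r$ approximation that loses $O(\varphi)$ in cross-entropy per word. Its $\ell_1$ error, summed over all trees of all depths, is $O(\sqrt{L\varphi})$ (Theorem 4.4).
- For $\kappa\ge3$, $R\ge5$ and $L\ge6$, both bounds are optimal, the second until it reaches a constant. For bounded $L$, the worst-case loss in labeled-span accuracy is $\Theta(\sqrt\varphi)$ (Theorem 5.2).
- Least-squares decomposition can lose $\Omega(1/r)$ per word. With a suitable rank for each rule and one correcting term, it loses $O(1/r)$ (Theorem 5.3).

In this range of parameters, the rank that is sufficient, and in the worst case necessary, for a small $\ell_1$ error $\epsilon$ is therefore

$$\Theta\Big(\min\big\{(L/\epsilon^2)^{2/3},\ \sqrt{RL}/\epsilon\big\}\Big).$$

The main difficulty is that the approximate tensors can have negative entries and need not be close to the true ones in relative Frobenius norm. The chain rule for KL divergence does not apply to them. We show that, once a few neighboring states are averaged out, their errors still add in squares (Lemma 4.3).

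Notation and definitions are in §2–3. We prove the upper bound in §4 and the lower bounds in §5, and discuss limitations in §6.

## 2 Notation

Let $[m]=\{1,\dots,m\}$. The *rank* of a third-order tensor is the least number of real tensors $x\otimes y\otimes z$ that sum to it.

For arrays indexed by latent states, $\langle\cdot,\cdot\rangle$ is the *average* of the entrywise products, and $\|\cdot\|$ is the associated norm. The all-ones vector $\mathbf 1$ thus has norm 1. In contrast, $\|\cdot\|_1$ is always a plain sum of absolute values.

**Definition 1.** *For $\Delta\in\mathbb R^{m\times m\times m}$, let $\Delta[x,y,z]=\langle\Delta,x\otimes y\otimes z\rangle$, and let $\|\Delta\|_{\rm op}$ be the maximum of this form over unit vectors. We call $\Delta$ centered if $\sum_{j,l}\Delta_{h,j,l}=0$ for every $h$.*

We write $c$ for positive absolute constants and $C$ for constants bounded by a polynomial in $\kappa$. Their values may change between occurrences. Logarithms are natural.

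## 3 Latent-Variable Parsing

### 3.1 Balanced Grammars

We use the formalism of [4]. Non-terminals are either in-terminals, which have binary rules, or pre-terminals, which emit words. The parameters are:

- for each rule $\rho=a\to b\ c$, a tensor $T^\rho$, where $T^\rho_{h,j,l}$ is the probability that $a(h)$ rewrites as $b(j)\ c(l)$;
- for each pre-terminal $a$ and word $x$, a vector $Q^{a\to x}$ of emission probabilities, indexed by the state;
- for each in-terminal $a$, a vector $\pi^a$ of root probabilities.

The *expansion* of a node is its rule together with the states of its children, if it has any. A *skeletal tree* $\tau$ is a derivation with the states erased, and $p(\tau)$ is its probability. We assume throughout that derivations are finite almost surely and that the mean sentence length $L$ is finite.

**Definition 2.** *An L-PCFG is $\kappa$-balanced if each array $T^\rho$, $Q^{a\to x}$ and $\pi^a$ is either zero, or positive with largest entry at most $\kappa$ times its smallest. We write $R$ for the number of nonzero tensors $T^\rho$.*

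This condition does not compare different rules or different words, and it places no restriction on the skeletal grammar.

Some condition is needed for a bound independent of $m$. Suppose the root has two pre-terminal children, which receive the same uniform state and emit it as a word. The distribution of the two words is the matrix $I/m$. Its $\ell_1$ distance from any rank-$r$ matrix is at least $1-r/m$, because the entrywise $\ell_1$ norm dominates the nuclear norm.

### 3.2 Measures of Error

A *rank-$r$ approximation* replaces each nonzero $T^\rho$ by a real tensor $\hat T^\rho$ of rank at most $r$, and keeps all other parameters. Let $\hat p(\tau)$ be the resulting weight of $\tau$. We call $\hat p$ a *subprobability* if it is nonnegative and has total mass at most 1. In that case we define

$$D(p\|\hat p)=\sum_\tau p(\tau)\log\frac{p(\tau)}{\hat p(\tau)}.$$

The loss in cross-entropy per word is $D(p\|\hat p)/L$. Pinsker's inequality gives $\|p-\hat p\|_1\le\sqrt{2D(p\|\hat p)}$. In turn, $\|p-\hat p\|_1$ bounds the error in every tree probability and every span marginal, the two quantities studied in [4].

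**Parsing Accuracy** The decoder of [4, 10] returns a tree of the skeletal grammar that maximizes the sum of its span marginals. We break ties between labels by a fixed order. The *score* of the output is the fraction of its labeled spans, pre-terminals included, that occur in the true tree. Let $\mathrm{loss}(\hat p)$ be the decrease in expected score under $p$ when the decoder uses $\hat p$ in place of $p$.

The difference between the two decoders' scores lies in $[-1,1]$. Its sum against $\hat p$ is at most 0, since the second decoder is optimal for $\hat p$. Hence

$$\mathrm{loss}(\hat p)\le\|p-\hat p\|_1. \tag{1}$$

## 4 Tensor Decomposition

Fix a $\kappa$-balanced grammar. We *normalize* each nonzero parameter array by dividing it by its smallest entry, so that its entries lie in $[1,\kappa]$. Let $g^\rho$ be the normalized form of $T^\rho$, and let $\Delta^\rho$ be $\hat T^\rho-T^\rho$ divided by the same number.

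### 4.1 A Weighted Decomposition

We want an error tensor that is moderately small on all inputs and much smaller on typical ones. We combine two known devices: greedy approximation in operator norm [7, 8], and the low rank of tensors supported on a hyperbolic cross, an idea due to Temlyakov (see [2]).

**Lemma 4.1.** *Let $g\in\mathbb R^{m\times m\times m}$ satisfy $\|g\|\le\kappa$. Let $\Sigma_0,\Sigma_1,\Sigma_2$ be positive semidefinite operators on $\mathbb R^m$ of trace at most 1, with $\operatorname{tr}\Sigma_0^{1/2}\le\sqrt{3R}$. For every integer $s\ge1$ there is a centered $\Delta$ such that $g+\Delta$ has rank at most $2s$ and*

$$\|\Delta\|_{\rm op}\le\frac{\kappa}{\sqrt s},\qquad \langle\Delta,(\Sigma_0\otimes\Sigma_1\otimes\Sigma_2)\Delta\rangle\le42\kappa^2\varphi(s,R).$$

*Proof.* Work in orthonormal eigenbases of the three operators, with eigenvalues $\lambda_i,\mu_j,\nu_l$ in decreasing order. The trace bounds give $\lambda_i\le1/i$, $\mu_j\le1/j$ and $\nu_l\le1/l$. For $\theta>0$, let

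$$\Gamma=\{(i,j,l):\lambda_i\mu_j\nu_l>\theta\}.$$

We cover $\Gamma$ by axis-parallel lines in two ways.

First, take through each point the line in the direction of a largest coordinate. If the other two coordinates are $i\le j$, then $ij^2<1/\theta$. The number of lines is therefore at most

$$6\sum_{i\le\theta^{-1/3}}(\theta i)^{-1/2}\le12\,\theta^{-2/3}.$$

Second, every point of $\Gamma$ has $\min\{j,l\}<\sqrt{\lambda_i/\theta}$. Hence $2\sum_i\sqrt{\lambda_i/\theta}\le\sqrt{12R/\theta}$ lines also suffice.

Choose $\theta=\min\{(12/s)^{3/2},12R/s^2\}\le42\varphi(s,R)$. One of the two covers then has at most $s$ lines. A tensor supported on one line has rank at most one, so every tensor supported on $\Gamma$ has rank at most $s$.

Let $\mathcal V_0$ be the sum of the space of tensors supported on $\Gamma$ and the space $\{x\otimes\mathbf 1\otimes\mathbf 1:x\in\mathbb R^m\}$. Its elements have rank at most $s+1$. Given $\mathcal V_t$, let $e_t$ be $g$ minus its orthogonal projection on $\mathcal V_t$. Form $\mathcal V_{t+1}$ by adjoining a unit rank-one tensor that attains $\|e_t\|_{\rm op}$. Then

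$$\|e_{t+1}\|^2\le\|e_t\|^2-\|e_t\|_{\rm op}^2 .$$

Consequently some $t\le s-1$ has $\|e_t\|^2_{\rm op}\le\kappa^2/s$. Set $\Delta=-e_t$. Then $g+\Delta\in\mathcal V_t$ has rank at most $2s$.

Since $\Delta\perp\mathcal V_0$, it is centered and vanishes on $\Gamma$. The quadratic form is thus at most $\theta\|\Delta\|^2\le\theta\kappa^2$. $\square$

### 4.2 Propagation of Errors

We need a second-order estimate for a cluster expansion. Its proof uses Dobrushin's induction [6].

**Lemma 4.2.** *Consider a finite graph with vertex set $V$ and maximum degree at most 45. Assign a real number $F_K$ to each nonempty connected $K\subseteq V$. For $J\subseteq V$, let $F_J$ be the product of $F_K$ over the components $K$ of $J$, and let $Z_W=\sum_{J\subseteq W}F_J$. Suppose that*

$$\beta_v:=\sum_{K\ni v}2^{|K|}|F_K|\le\frac1{100}\quad\text{for all }v,$$

*where $K$ always ranges over nonempty connected sets. Then $Z_W>0$ for all $W\subseteq V$, and*

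$$\log Z_V\ge\sum_KF_K-47\sum_v\beta_v^2 .$$

*Proof.* Let $K^+$ consist of $K$ and its neighbors, so that $|K^+|\le46|K|$. For $v\in W$, grouping the sets $J$ by the component of $v$ gives

$$Z_W=Z_{W\setminus v}+\sum_{K:\,v\in K\subseteq W}F_KZ_{W\setminus K^+}.$$

We claim, by induction on $|W|$, that $Z_W=(1+x_{W,v})Z_{W\setminus v}$ with $|x_{W,v}|\le\beta_v$. As $Z_\emptyset=1$, this also gives positivity.

By the induction hypothesis, the ratio $w_K=Z_{W\setminus K^+}/Z_{W\setminus v}$ is a product of factors $(1+x)^{-1}$ with $|x|\le\beta_u$, one for each $u\in(W\cap K^+)\setminus v$. Since $(100/99)^{46}<2$, telescoping the product gives

$$0<w_K\le2^{|K|},\qquad|w_K-1|\le2^{|K|}\sum_{u\in K^+}\beta_u .$$

We have $x_{W,v}=\sum_{K:\,v\in K\subseteq W}F_Kw_K$, so the first bound proves the claim.

Now delete the vertices of $V$ one at a time. Each $K$ occurs in exactly one of the resulting sums, namely when its first vertex is deleted. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain

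$$\log Z_V\ge\sum_KF_K-\sum_K2^{|K|}|F_K|\sum_{u\in K^+}\beta_u-\sum_v\beta_v^2 .$$

The double sum is at most $\sum_u\beta_u\sum_{v\in\{u\}^+}\beta_v\le46\sum_v\beta_v^2$. $\square$

We now apply this to parse trees. Fix $\tau$ with $p(\tau)>0$, and let $V$ be its set of binary nodes. Given $\tau$, the law of the states is proportional to a product of normalized arrays, which we call *factors*. There is one factor at each non-terminal node, and one for $\pi$, which we place at an extra node above the root. Each state occurs in exactly two factors.

If $v\in V$ has rule $\rho$ and state $h$, and its children have states $j,l$, put

$$d_v=\Delta^\rho_{h,j,l}/g^\rho_{h,j,l}.$$

Let $U(v)$ consist of $v$, its two children and, unless $v$ is the root, its parent and sibling. Put $U(J)=\bigcup_{v\in J}U(v)$. At most six factors involve a state in $U(v)$, and all of them lie within distance 2 of $v$.

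Join two nodes of $V$ if their distance in the tree is at most 4. This graph has degree at most $3+6+12+24=45$. For connected $K$, define

$$F_K=\mathbb E\Big[\prod_{v\in K}d_v\ \Big|\ \tau,\text{ all states outside }U(K)\Big],$$

and write $F_v=F_{\{v\}}$. All expectations are under the true grammar.

**Lemma 4.3.** *Suppose that every $\Delta^\rho$ is centered and has $\|\Delta^\rho\|_{\rm op}\le\eta\le10^{-4}\kappa^{-5}$. Then $|F_v|\le\kappa^5\eta$ for all $v$, the function $\hat p$ is a subprobability, and*

$$D(p\|\hat p)\le C\Big(\mathbb E\sum_{v\in V}F_v^2+L\eta^4\Big).$$

*Proof.* We first show that

$$|F_K|\le(\kappa^5\eta)^{|K|}. \tag{2}$$

The quantity $F_K$ is a ratio of two uniform averages over the states in $U(K)$. The denominator averages the product of the factors that involve those states, so it is at least 1. The numerator is the same average with $g^\rho$ replaced by $\Delta^\rho$ at the nodes of $K$.

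Regard the factors in the numerator as vertices and the averaged states as edges. They form a forest, and each vertex is a multilinear form in its incident edges. At a node of $K$ all three states are averaged, so the form has norm at most $\eta$. There are at most $5|K|$ other vertices. Each has entries in $[1,\kappa]$, and hence norm at most $\kappa$. Contracting a leaf into its neighbor gives a form whose norm is at most the product of their norms. Repeating this proves Eq. 2.

A connected set of size $s$ that contains $v$ is traced by a walk of length $2(s-1)$ from $v$. There are thus at most $45^{2(s-1)}$ such sets, and

$$\beta_v\le2|F_v|+\sum_{s\ge2}45^{2(s-1)}(2\kappa^5\eta)^s\le2|F_v|+2\cdot10^4\kappa^{10}\eta^2\le\frac1{100}. \tag{3}$$

So Lemma 4.2 applies for every assignment of states.

Next, if $K$ and $K'$ are different components of $J\subseteq V$, no factor involves both $U(K)$ and $U(K')$. Given $\tau$ and the states outside $U(J)$, these groups of states are therefore independent. Each has the conditional law used to define its $F_K$. It follows that $\mathbb E[\prod_{v\in J}d_v\mid\tau]=\mathbb E[F_J\mid\tau]$. Summing over $J\subseteq W$ gives

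$$\mathbb E\Big[\prod_{v\in W}(1+d_v)\,\Big|\,\tau\Big]=\mathbb E[Z_W\mid\tau]>0. \tag{4}$$

For $W=V$, the left side equals $\hat p(\tau)/p(\tau)$. If $p(\tau)=0$, then $\tau$ uses a zero array, and $\hat p(\tau)=0$ as well.

We now let $\tau$ be random, and identify nodes with their addresses in the infinite binary tree. Set $d_v=0$ if $v$ is not a binary node of $\tau$, and $F_K=0$ if $K\not\subseteq V$. For every finite nonempty set $J$ of addresses,

$$\mathbb E\prod_{v\in J}d_v=0. \tag{5}$$

To see this, take a deepest $v\in J$ and condition on all choices made outside the subtree at $v$, which include the label and state of $v$. This fixes the other terms of the product. If $v$ carries the in-terminal $a$ and the state $h$, the conditional mean of $d_v$ is $\sum_{b,c,j,l}(\hat T-T)^{a\to b\,c}_{h,j,l}=0$. Otherwise $d_v=0$.

Let $\hat p_t$ use the approximate tensors only at depths up to $t$. It is nonnegative by Eq. 4 and has total mass 1 by Eq. 5. It converges pointwise to $\hat p$, so $\hat p$ is a subprobability by Fatou's lemma.

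Finally, Eq. 4, Jensen's inequality and Lemma 4.2 give

$$D(p\|\hat p)\le-\mathbb E\log Z_V\le-\mathbb E\sum_KF_K+47\,\mathbb E\sum_{v\in V}\beta_v^2 .$$

We have $\sum_K|F_K|\le|V|$ and $\mathbb E|V|=L-1$. The first expectation can therefore be taken term by term, and it vanishes by Eq. 5. Eq. 3 bounds the second. $\square$

### 4.3 The Upper Bound

It remains to choose the operators in Lemma 4.1 so that they control the terms $F_v$. They play the role that the inside and outside Gram matrices play in [14].

**Theorem 4.4.** *For every $\kappa$-balanced L-PCFG with finite mean length $L$ and every $r\ge1$, there is a rank-$r$ approximation such that $\hat p$ is a subprobability and*

$$D(p\|\hat p)\le CL\,\varphi(r,R),\qquad \mathrm{loss}(\hat p)\le\|p-\hat p\|_1\le C\sqrt{L\,\varphi(r,R)} .$$

*The constant $C$ depends only on $\kappa$.*

*Proof.* Suppose $v$ has rule $\rho=a\to b\ c$. Averaging over the states in $U(v)$ gives

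$$F_v=\frac{\Delta^\rho[y^0,y^1,y^2]}{g^\rho[y^0,y^1,y^2]} ,$$

where the vectors are as follows.

- $y^1$ and $y^2$ are the factors of the two children, each viewed as a function of that child's state.
- If $v$ is the root, $y^0$ is the normalized $\pi^a$.
- Otherwise, $y^0$ is the parent's factor averaged against $z^0\otimes z^1$. Here $z^0$ is the factor above the parent, as a function of the parent's state, and $z^1$ is the sibling's factor, as a function of the sibling's state.

The entries of $y^1,y^2,z^0,z^1$ lie in $[1,\kappa]$, and those of $y^0$ lie in $[1,\kappa^3]$. In particular, the denominator is at least 1.

Condition on the choices outside the subtree at $v$ and on the expansion of $v$. This fixes $y^0$. The vectors $y^1,y^2$ are determined by the expansions of the two children, which are conditionally independent. By balance, the law of each expansion is at most $\kappa$ times its law when the child is in state 1.

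Let $n_\rho$ be the expected number of uses of $\rho$. We may assume $n_\rho>0$, since otherwise the rule can be approximated arbitrarily. Let $\tilde y^0$ have the law of $y^0$ at an occurrence of $\rho$, that is, its expected counting measure divided by $n_\rho$. Let $\tilde y^1,\tilde y^2$ come from expansions of $b(1)$ and $c(1)$. Take the three vectors to be independent. Then

$$\mathbb E\sum_{v\text{ with rule }\rho}F_v^2\le\kappa^2n_\rho\,\mathbb E\,\Delta^\rho[\tilde y^0,\tilde y^1,\tilde y^2]^2=\kappa^{12}n_\rho\langle\Delta^\rho,(\Sigma_0\otimes\Sigma_1\otimes\Sigma_2)\Delta^\rho\rangle . \tag{6}$$

Here $\Sigma_0,\Sigma_1,\Sigma_2$ are the second-moment operators of $\tilde y^0/\kappa^3$, $\tilde y^1/\kappa$ and $\tilde y^2/\kappa$. They have trace at most 1, and they depend only on $\rho$ and the true grammar.

To bound $\operatorname{tr}\Sigma_0^{1/2}$, classify an occurrence of $\rho$ by its parent's rule and its side, with one more class for the root. There are at most $2R+1$ classes. Let class $i$ have probability $w_i$.

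Within class $i$ we have $\tilde y^0/\kappa^3=M_iz$, where $\|z\|\le1$ and $M_i$ is a fixed operator of Hilbert–Schmidt norm at most 1. Indeed, $M_i$ is a flattening of the parent's normalized tensor divided by $\kappa$, and $z=z^0\otimes z^1/\kappa^2$. In the root class $\tilde y^0$ is fixed, and we take $z$ to be the scalar 1.

Let $\Xi_i$ be the second-moment operator of $z$ in class $i$. Then $B_i=M_i\Xi_i^{1/2}$ is a product of two operators of Hilbert–Schmidt norm at most 1, so its nuclear norm is at most 1. Since $\Sigma_0=\sum_iw_iB_iB_i^*$, the number $\operatorname{tr}\Sigma_0^{1/2}$ is the nuclear norm of the block row $(\sqrt{w_i}B_i)_i$. Hence

$$\operatorname{tr}\Sigma_0^{1/2}\le\sum_i\sqrt{w_i}\le\sqrt{3R}.$$

Put $s=\lfloor r/2\rfloor$. If $s\ge10^8\kappa^{12}$, apply Lemma 4.1 to each rule, and then Lemma 4.3 with $\eta=\kappa/\sqrt s$. By Eq. 6 and $\sum_\rho n_\rho<L$,

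$$D(p\|\hat p)\le CL\big(\varphi(s,R)+s^{-2}\big)\le CL\,\varphi(r,R).$$

For smaller $s$, replace each $T^\rho_{h,j,l}$ by its average over $j,l$. The result is an L-PCFG with rank-one tensors, and no entry has changed by more than a factor $\kappa$. Thus $D(p\|\hat p)\le L\log\kappa\le CL\varphi(r,R)$.

The remaining claims follow from Pinsker's inequality and Eq. 1. $\square$

## 5 Lower Bounds

We show that no decomposition improves on Theorem 4.4, and that least squares does not attain it. For $n$ a power of two, let $H_n$ be a symmetric $n\times n$ Hadamard matrix with entries $\pm1$.

### 5.1 Arbitrary Decompositions

We need a bounded tensor whose Hadamard transform is far from all tensors of low rank. We find one by counting sign patterns, as in [1]. Warren's theorem [16] states that $M$ real polynomials of degree at most $d$ in $u\le M$ variables realize at most $(4edM/u)^u$ sign vectors in $\{\pm1\}^M$.

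**Lemma 5.1.** *Let $k\le n$ be powers of two with $kn\ge10^4(r+1)$, and let $M=kn^2$. There is $\xi\in\{\pm1\}^{k\times n\times n}$ such that $\zeta=M^{-1/2}(H_k\otimes H_n\otimes H_n)\xi$ satisfies*

$$\sum_{(x,y,z):\ \zeta_{xyz}W_{xyz}<0}|\zeta_{xyz}|\ge\frac M8 \tag{7}$$

*for every tensor $W$ of rank at most $r+1$ with no zero entry. Consequently, $\|\zeta-W\|_1\ge M/8$ for every $W$ of rank at most $r$.*

*Proof.* Choose $\xi$ uniformly. Each entry of $\zeta$ has second moment 1 and fourth moment at most 3, so Hölder's inequality gives $\mathbb E\|\zeta\|_1\ge M/\sqrt3$. The transform is orthogonal, so $\|\zeta\|_1\le M$ always. Hence $\|\zeta\|_1\ge M/2$ with probability at least $0.15$.

The entries of $W$ are cubic polynomials in at most $3n(r+1)\le3\cdot10^{-4}M$ variables. By Warren's theorem they realize at most $e^{M/100}$ sign vectors $\chi$. For each of these, Hoeffding's inequality gives

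$$\Pr\Big[\sum_{x,y,z}\chi_{xyz}\zeta_{xyz}>M/4\Big]\le e^{-M/32}.$$

As $M\ge10^4$, some $\xi$ has $\|\zeta\|_1\ge M/2$ and avoids all of these events. The left side of Eq. 7 equals $(\|\zeta\|_1-\sum\chi_{xyz}\zeta_{xyz})/2$ with $\chi=\operatorname{sign}W$, so it is at least $M/8$.

For the last claim, add a small constant to every entry of $W$, apply Eq. 7, and let the constant tend to zero. $\square$

**Theorem 5.2.** *Let $r\ge1$, $R\ge5$ and $L\ge6$. There is a 3-balanced L-PCFG with at most $R$ binary rules, mean length $L$ and $O(r/\min\{R,\sqrt r\})$ states that has the following property. Let $q$ be the tree weights of any grammar with the same skeletal and lexical rules, any number of states, arbitrary real parameters, and rule tensors of rank at most $r$. Then, with $\varphi=\varphi(r,R)$:*

- *$D(p\|q)\ge cL\varphi$ whenever $q$ is a subprobability;*
- *$\|p-q\|_1\ge c\min\{1,\sqrt{L\varphi}\}$;*
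- *$\mathrm{loss}(q)\ge c\sqrt\varphi$.*

*Proof.* Let $k$ be the largest power of two not exceeding $\min\{(R-3)/2,\sqrt r\}$. Let $n$ be the smallest power of two with $kn\ge10^4(r+1)$. Then $n\ge k$ and $n=O(r/k)$. Take $M,\xi,\zeta$ from Lemma 5.1 and put

$$\delta=\frac1{128\sqrt M}\ge c\sqrt\varphi .$$

**The Grammar** The states are the $m=2n$ pairs $(i,\sigma)\in[n]\times\{\pm1\}$. Write $\bar\imath\in[k]$ for the residue of $i$ modulo $k$, and let $\ell=L/3-1$.

The root is $S$, in a uniform state. We use $S\to B\ B$ with probability $1/\ell$ and $S\to B\ S$ otherwise. In both cases the children receive independent uniform states. The other parameters, for $x\in[k]$, $y\in[n]$ and $s=\pm1$, are

$$T^{B\to X_{x,s}\,A}_{h,h',(i,\sigma)}=\frac{1+\frac12s\sigma H_k(x,\bar\imath)}{2km^2},\qquad T^{A\to Y\,Y}_{(i,\sigma),(j,\sigma'),(l,\sigma'')}=\frac{1+\frac12\sigma\sigma'\sigma''\xi_{\bar\imath jl}}{m^2},$$

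$$Q^{Y\to(y,s)}_{(j,\sigma)}=\frac{1+\frac12s\sigma H_n(y,j)}{2n}.$$

The pre-terminal $X_{x,s}$ always emits the word $x$. This grammar is 3-balanced and has at most $2k+3\le R$ binary rules.

Call a subtree rooted at $B$ a *block*. Each block has three words. The number $t$ of blocks is one plus a geometric variable of mean $\ell$, so the mean length is $L$.

Given $t$, the blocks are independent. Each is described by a tuple $\omega=(x,s,y,s',z,s'')$, recording the label $X_{x,s}$ and the two words $(y,s')$ and $(z,s'')$. When we expand the product of its four nonconstant factors and average over $\sigma,\sigma',\sigma''$, only two terms survive. The law of a block is therefore

$$P(\omega)=\frac1{8M}\Big(1+\frac{ss's''\,\zeta_{xyz}}{16\sqrt M}\Big). \tag{8}$$

**The Effect of Low Rank** Fix a decomposition with $r$ terms of the tensor that $q$ uses for $A\to Y\ Y$. Applying its second and third factors to the lexical vectors of $q$ gives functions $v_i(y,s')$ and $w_i(z,s'')$. Let $\mathcal L$ be the linear space of all functions

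$$f(\omega)=\sum_{i=1}^ru_i(x,s)\,v_i(y,s')\,w_i(z,s''),$$

where the $u_i$ are arbitrary. If $t$ and all blocks but one are fixed, then $q$, as a function of the remaining block, belongs to $\mathcal L$.

The map $f\mapsto\sum_{s,s',s''}ss's''f$ does not increase the $\ell_1$ norm. It sends elements of $\mathcal L$ to tensors of rank at most $r$, and it sends $P$ to $\zeta/(16M^{3/2})$. Lemma 5.1 thus gives

$$\|P-f\|_1\ge\delta\quad\text{for all }f\in\mathcal L. \tag{9}$$

**Cross-Entropy** Let $q$ be a subprobability. We may assume it is positive wherever $p$ is. Under $q$, the law of a block given $t$ and the earlier blocks is a multiple of a sum of elements of $\mathcal L$, so it lies in $\mathcal L$. By Eq. 9 and Pinsker's inequality, each block contributes at least $\delta^2/2$ to the chain rule for $D(p\|q)$. The contribution of $t$ is nonnegative. Hence $D(p\|q)\ge L\delta^2/6$.

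**The $\ell_1$ Error** Here $q$ may be signed. Fix $t$ and put $\delta_t=\min\{\delta,t^{-1/2}\}$. By Eq. 9 and duality, there is a real function $\psi$ with $|\psi|\le1$ such that $\sum_\omega\psi f=0$ for all $f\in\mathcal L$, and $\sum_\omega\psi P=\delta_t$. We test $p-q$ against an imaginary Riesz product, a device from [15]:

$$\Phi(\omega_1,\dots,\omega_t)=\operatorname{Im}\prod_{j=1}^t\Big(1+\frac{\mathrm i\,\psi(\omega_j)}{\sqrt t}\Big).$$

We have $|\Phi|\le(1+1/t)^{t/2}\le\sqrt e$. Every term in the expansion of $\Phi$ is some $\psi(\omega_j)$ times a function of the other blocks. Therefore $\Phi$ sums to zero against $q$.

The mean of $\Phi$ under $P^{\otimes t}$ is

$$\operatorname{Im}\big(1+\mathrm i\,\delta_t/\sqrt t\big)^t\ge\sin\big(t\arctan(\delta_t/\sqrt t)\big)\ge\tfrac12\sqrt t\,\delta_t ,$$

because the angle lies between $\frac\pi4\sqrt t\,\delta_t$ and 1. Trees with $t$ blocks thus contribute at least $\Pr[t]\min\{1,\sqrt t\,\delta\}/(2\sqrt e)$ to $\|p-q\|_1$. With probability at least $1/2$ we have $t\ge\ell/2\ge L/12$, and the second claim follows.

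**Parsing Accuracy** A sentence determines its tree except for the sign $s$ in each block, and the decoder chooses these signs separately. By Eq. 8, the optimal choice is the sign of $s's''\zeta_{xyz}$. Making the opposite choice on the words $x,(y,s'),(z,s'')$ increases the error probability of the block by $|\zeta_{xyz}|/(64M^{3/2})$.

Fix $t$, one block, the words outside it, and $s',s''$. The difference between the $q$-marginals of $X_{x,+1}$ and $X_{x,-1}$ is a tensor of rank at most $r$ in $(x,y,z)$. Breaking ties amounts to adding a small function of $x$. The decisions are therefore the signs of a tensor $W$ of rank at most $r+1$ with no zero entry.

Apply Eq. 7 to $s's''W$ and sum over the four values of $(s',s'')$. The excess error probability in the block is at least

$$4\cdot\frac M8\cdot\frac1{64M^{3/2}}=\delta.$$

A tree with $t$ blocks has $6t-1$ labeled spans, so $\mathrm{loss}(q)\ge\delta/6$. $\square$

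### 5.2 Least-Squares Decomposition

The method of [4] minimizes the Frobenius error of each tensor, without regard to which components affect the words. We now determine the cost of this choice. By *centering* an approximation we mean subtracting from its error $\Delta$ the average of $\Delta$ over the two child indices. This adds one rank-one term and at most doubles $\|\Delta\|_{\rm op}$.

**Theorem 5.3.**

- *For every $\kappa$-balanced L-PCFG with finite mean length $L$ and every $r\ge C$, one can choose a rank below $r$ for each rule so that any sufficiently accurate least-squares decompositions of these ranks, after centering, give a subprobability with $D(p\|\hat p)\le CL/r$.*
- *For all $r\ge1$ and $L\ge4$, there is a 3-balanced L-PCFG with at most three binary rules and mean length $L$ for which all exact least-squares decompositions of ranks between 1 and $r$, centered or not, give $D(p\|\hat p)\ge cL/r$.*

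*Proof.* For the first part, let $E_t$ be the infimum of the squared distance from $g^\rho$ to tensors of rank at most $t$. Since $E_0\le\kappa^2$, some $t<r$ has $E_t-E_{t+1}\le\kappa^2/r$.

Consider a rank-$t$ decomposition with error $\Delta$ such that $\|\Delta\|^2\le E_t+\kappa^2/r$. Adding the best rank-one correction shows that $E_{t+1}\le\|\Delta\|^2-\|\Delta\|^2_{\rm op}$. Hence $\|\Delta\|_{\rm op}^2\le2\kappa^2/r$. After centering, Lemma 4.3 applies with $\eta^2=8\kappa^2/r$ and gives $D(p\|\hat p)\le CL/r$.

For the second part, let $n$ be the smallest power of two with $n\ge r$, and use the states $(j,\sigma,\varepsilon)\in[n]\times\{\pm1\}^2$. The root is $S$, in a uniform state. We use $S\to A\ A$ with probability $1/(L/2-1)$ and $S\to A\ S$ otherwise, with independent uniform states for the children. These two tensors are constant, so they are recovered exactly. Set

$$m^2\,T^{A\to Y\,Y}_{h,(j,\sigma,\varepsilon),(l,\sigma',\varepsilon')}=1+\frac{\sigma\sigma'H_n(j,l)}3+\frac{\varepsilon\varepsilon'}{6\sqrt n},\qquad Q^{Y\to s}_{(j,\sigma,\varepsilon)}=\frac{1+s\varepsilon/2}2\quad(s=\pm1).$$

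All slices of this tensor, indexed by $h$, are equal. Their three terms act on orthogonal subspaces. Up to a common scale, their nonzero singular values are, respectively, $1$, then $1/(3\sqrt n)$ with multiplicity $n$, and then $1/(6\sqrt n)$.

Every slice of a rank-$t$ tensor has matrix rank at most $t$, and repeating one rank-$t$ matrix in all slices gives a rank-$t$ tensor. A least-squares decomposition therefore uses a best rank-$t$ matrix approximation in every slice. For $1\le t\le r$, the Eckart–Young theorem shows that it keeps the first term, keeps part of the second, and discards the third. Its error is already centered.

The lexical vectors do not depend on $\sigma$, so the retained part of the second term has no effect. Under $\hat p$, the two words below each $A$ are thus uniform. Their true law is $\frac14\big(1+ss'/(24\sqrt n)\big)$. A tree has $L/2$ such pairs on average, and they are independent given their number. Pinsker's inequality gives $D(p\|\hat p)\ge L/(2304\,n)\ge cL/r$. $\square$

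In this example, keeping only the first and third terms reproduces $p$ exactly with rank 2.

## 6 Conclusion

For balanced L-PCFGs, we determined up to constants the worst-case trade-off between the rank of the rule tensors and the quality of the distribution over trees. The loss per word is of order $r^{-3/2}$ when the skeletal grammar is large, and of order $R/r^2$ when it is small. Neither rate depends on the number of latent states, and both improve polynomially on the $1/r$ rate of least squares.

The results have three limitations. The constants are large, and trained treebank grammars need not be balanced for a small $\kappa$, so we make no numerical prediction for the experiments of [4]. The construction in Lemma 4.1 is carried out once, before parsing, but it uses best rank-one approximations, which are NP-hard to compute in general [11]. Finally, our upper and lower bounds on parsing accuracy differ by a factor $\sqrt L$, and we do not know whether this factor can be removed.
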